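# All Data Shapley Values at Linear Training Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is a standard measure of the worth of a training point, but estimating it requires retraining on many subsets of the data. For strongly convex Lipschitz losses, Watson et al. (2023) used stability to reduce the number of subsets. Even so, the best known guarantees under these assumptions need the equivalent of about $n$ full training runs to value $n$ points. In this paper we remove this factor of $n$ with no further assumption on the loss. To estimate every value within an $\varepsilon$ fraction of the natural scale $(\log n)/n$, each with failure probability $b$, the equivalent of $O(\varepsilon^{-4}\log(1/b))$ full training runs suffices. The method gives a test point a large training weight and records how the training losses respond. We prove that this cost is optimal up to a constant factor over a polynomial range of $\varepsilon$, even for estimators that see all derivatives of all losses at the trained models. Estimators that see only utilities need a nearly quadratic cost.

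## 1 Introduction

Data valuation divides the credit for a trained model among the points used to train it. It is used to pay contributors and to clean datasets, and both uses call for the values of all the points. The usual measure is the Shapley value (Shapley 1953; Ghorbani and Zou 2019; Jia et al. 2019), an average of the effect of a point on the test loss over all subsets, or *coalitions*, of the other points.

Watson et al. (2023) observed that under strong convexity, one point changes the loss of a coalition of size $k$ by only $O(1/k)$. Their main theorem concludes that the number of sampled coalitions of size $k$ can fall like $1/k^2$. The same stability also makes every Shapley value $O((\log n)/n)$, so a useful estimate must have error of order $\varepsilon(\log n)/n$ for a small $\varepsilon$.

We measure *cost* as the total size of the training sets used, so that one run on the full dataset costs $n$. At the accuracy above, their theorem values the dataset at cost $\tilde O(n^3/\varepsilon^2)$. Importance sampling of coalition sizes (Ghorbani, Kim, and Zou 2020) gives $\tilde O(n^2/\varepsilon^2)$. To our knowledge this is the best existing bound under these assumptions.

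**Our Contributions.** We determine the optimal cost, and it is linear in $n$.

| Result | Cost of valuing all $n$ points |
|---|---|
| Watson et al. (2023) | $\tilde O(n^3\varepsilon^{-2})$ |
| Importance sampling (Ghorbani, Kim, and Zou 2020) | $\tilde O(n^2\varepsilon^{-2})$ |
| **Theorem 3** | $O(n\,\varepsilon^{-4}\log(1/b))$ |
| **Theorem 4** (for very small $\varepsilon$) | $O(n^{3/2}\varepsilon^{-2}\log(1/b))$ |
| **Theorem 5** (lower bound, $\varepsilon\ge n^{-1/10}$) | $\Omega(n\,\varepsilon^{-4}\log(1/b))$ |
| **Theorem 6** (lower bound, utilities only) | $\Omega(n^{2-O(\varepsilon)}/\log n)$ |

The main idea is to split the utility into two parts. For the first part, two training runs on a coalition give the marginal contributions of all its members, up to a small error. The second part is so small on every coalition that its Shapley values can be estimated by averaging, with each sample shared among many points. Neither step needs the loss to be differentiable, and the bounds do not depend on the dimension of the model.

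The two upper bounds together improve on the earlier ones at every accuracy. The first lower bound shows that the fourth power of $1/\varepsilon$ cannot be avoided. The second shows that no refinement of coalition sampling or regression on utilities can match our bound.

## 2 Technical Background

This section fixes the learning problem, the notion of approximation and the cost model.

### 2.1 The Shapley value

Let $D=\{1,\dots,n\}$ index the training points. For a utility function $v$, write $v_i(T)=v(T\cup i)-v(T)$. Let $\phi_i^k$ be the average of $v_i(T)$ over the sets $T\subseteq D\setminus i$ of size $k$, which form *layer* $k$.

**Definition 1.** The Shapley value of $i$ is $\varphi_i=\frac1n\sum_{k=0}^{n-1}\phi_i^k$. Estimates $\hat\varphi_1,\dots,\hat\varphi_n$ form an *$(a,b)$-approximation* if $\Pr(|\hat\varphi_i-\varphi_i|\ge a)\le b$ for every $i$.

Replacing $b$ by $b/n$ makes all $n$ estimates accurate simultaneously with probability at least $1-b$.

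### 2.2 Machine learning

The model class $\mathcal H$ is a closed convex subset of a Hilbert space. For each data point $z$, the loss $\ell_z=\ell(\cdot,z)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\mathcal H$. The latter means that $\ell_z-\frac\lambda2\|\cdot\|^2$ is convex. For a test set $D_e$, the trained model and the utility are
$$
w_S=\arg\min_{w\in\mathcal H}\sum_{j\in S}\ell_j(w),\qquad v(S)=-\frac1{|D_e|}\sum_{z\in D_e}\ell_z(w_S),
$$
where $w_\emptyset\in\mathcal H$ is a fixed default model.

Put $c=L^2/\lambda$ and $H_n=\sum_{k=1}^n1/k$. Uniform stability (Bousquet and Elisseeff 2002; see Lemma 1 in the Appendix) gives $|v_i(T)|\le 2c/(|T|+1)$, and hence $|\varphi_i|\le 2cH_n/n$. We therefore write the target error as
$$
a=\varepsilon\,\frac{cH_n}{n} \tag{1}
$$
throughout. The result we improve is the following, with its kernel constant absorbed into $L$.

**Theorem 1** (Watson et al. 2023, Theorem 2). *Averaging $m_k\ge \frac{c^2}{8a^2k^2}\ln\frac{2n}{b}$ random marginal contributions of $i$ in each layer $k\geq 1$ estimates $\varphi_i$ to error $a$ with failure probability at most $b$.*

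### 2.3 The cost of an estimator

A *training query* assigns nonnegative weights to the points of $D\cup D_e$ and minimizes the weighted loss. Its cost is the number of nonzero weights. The zero query yields $w_\emptyset$.

**Definition 2.** A *local estimator* learns about the losses only through training queries. Each query returns the minimizer, together with the values and all existing derivatives of all the losses at that minimizer. A *utility estimator* only chooses sets $S\subseteq D$, and receives $v(S)$ at cost $|S|$. Both kinds may be adaptive and randomized.

Our algorithms are local estimators that use no derivatives. Their number of loss evaluations is at most a constant times their cost.

## 3 Approximation Algorithm for Strongly Convex Optimization

Fix a test point $z$ and a weight $\tau>0$. For nonempty $S\subseteq D$, define the auxiliary model
$$
w_S^\tau=\arg\min_{w\in\mathcal H}\Big(\sum_{j\in S}\ell_j(w)+\tau\ell_z(w)\Big).
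$$
This model is only a computational device. The utility is still defined by $w_S$. From the two models we compute
$$
M_j(S)=\frac{\ell_j(w_S)-\ell_j(w_S^\tau)}{\tau}\quad(j\in S),\qquad
r(S)=\ell_z(w_S)-\ell_z(w_S^\tau)+\sum_{j\in S}M_j(S).
$$
The quantity $M_j(S)$ is the effect of the test point on training point $j$. Ko et al. (2024) observed that effects of this kind correlate with the effect of $j$ on the test point. The next theorem supplies the correction that turns this correlation into a worst-case guarantee. All proofs are in the Appendix.

**Theorem 2.** *For every nonempty $U\subseteq D$ we have $0\le r(U)\le \tau c/(2|U|)$. If $i\in S$ and $|S|=k\ge2$, then*
$$
\ell_z(w_{S\setminus i})-\ell_z(w_S)=M_i(S)+r(S\setminus i)-r(S)+\xi_i(S), \tag{2}
$$
*where $|M_i(S)|\le c/k$ and $|\xi_i(S)|\le c/(2\tau k)$.*

The error $\xi_i$ decreases as the weight $\tau$ grows. The term $r(S\setminus i)$ seems to need a separate training run for each $i$. However, only its expectation matters, so we may replace $S\setminus i$ by any uniformly random set of size $k-1$ that avoids $i$. One such set serves every point outside it.

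To share sets in this way we use a *random $s$-cover*. Place the points of $D$ in uniformly random order around a cycle, and take $\lceil n/s\rceil$ consecutive arcs of exactly $s$ points, of which the last may wrap around. Assign each point to the first arc that contains it. The arc assigned to $i$ is then uniform among the sets of size $s$ that contain $i$.

> **Algorithm 1: Estimating all Shapley values.**
> Input: a weight $\tau\geq 2$ and a number of rounds $m$.
>
> Repeat the following $m$ times, independently.
>
> 1. Draw $z\in D_e$ uniformly. Draw $k\in\{1,\dots,n\}$ with probability $1/(kH_n)$.
> 2. If $k=1$, set $X_i=\ell_z(w_\emptyset)-\ell_z(w_{\{i\}})$ for all $i$, and go to step 6.
> 3. Draw a random $k$-cover, and let $S_i$ be the arc of $i$. Draw a random $(n-k+1)$-cover, and let $T_i$ be the complement of the arc of $i$.
> 4. For each distinct set $U$ among the $S_i$ and $T_i$, train $w_U$ and $w_U^\tau$.
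> 5. Set $X_i=M_i(S_i)+r(T_i)-r(S_i)$ for all $i$.
> 6. Record $Y_i=kH_nX_i/n$ for all $i$.
>
> Return $\hat\varphi_i$, the average of the recorded $Y_i$.

### 3.1 Sample size and cost

**Theorem 3** (Main theorem). *Let $0<\varepsilon\le\frac12$ and $0<b<1$. With $\tau=1/\varepsilon$ and*
$$
m=\Big\lceil \frac{13}{\varepsilon^4}\ln\frac2b\Big\rceil,
$$
*Algorithm 1 returns an $(a,b)$-approximation of all $n$ Shapley values, at expected cost at most $10\,nm$.*

On the scale $cH_n/n$, one round has bias $O(1/\tau)$ and range $O(\tau)$. The bias forces $\tau\approx1/\varepsilon$, and averaging then takes about $\tau^2/\varepsilon^2$ rounds. The proof uses only convexity and Lipschitzness of the test losses, so it also covers a regularizer that is applied in training but not in testing.

### 3.2 Sample size at high precision

For very small $\varepsilon$ it is cheaper to estimate the bias than to suppress it. We do this by retraining once more in each arc, with a random member removed.

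**Theorem 4.** *Let $0<\varepsilon\le\frac12$ and $0<b\le\frac13$. A variant of Algorithm 1 returns an $(a,b)$-approximation of all $n$ Shapley values, at expected cost*
$$
O\Big(\frac{n^{3/2}}{\sqrt{H_n}\;\varepsilon^2}\ln\frac1b\Big).
$$

### 3.3 Training with gradient descent

Exact minimizers are not required. When the losses are also $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz, we obtain a bound on the whole computation.

**Corollary 3.1.** *For $\beta$-smooth losses, an $(a,b)$-approximation of all $n$ Shapley values can be computed with an expected number*
$$
O\Big(\frac{\beta}{\lambda}\cdot\frac{n}{\varepsilon^4}\,\ln\frac n\varepsilon\,\ln\frac2b\Big)
$$
*of single-point loss evaluations, single-point gradient evaluations and projections onto $\mathcal H$.*

## 4 Lower Bounds for Strongly Convex Optimization

Fix $L,\lambda>0$. In this section an estimator must be correct on every instance of Section 2.2, and we bound its worst-case expected cost. The hard instances have one test point and dimension at most $n+2$. Their losses are infinitely differentiable and $3\lambda$-smooth.

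### 4.1 Cost of local estimators

**Theorem 5.** *There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for all sufficiently large $n$. If $n^{-1/10}\le\varepsilon\le\varepsilon_0$ and $\exp(-n^{1/10})\le b\le\frac13$, then every local estimator that returns an $(a,b)$-approximation has cost at least*
$$
c_0\,\frac{n}{\varepsilon^4}\ln\frac1b .
$$

In this range, Theorem 3 is thus optimal in $n$, $\varepsilon$ and $b$ together. The bound also applies to methods that compute influence functions, or higher-order expansions, at trained models.

The proof hides one valuable point. It shifts the utility of a coalition of size $k$ by about $\varepsilon/k$, while the other points create fluctuations of about $1/(\varepsilon k)$. The losses are built so that the derivatives at any one model expose only $O(\varepsilon^{-2})$ individual points.

### 4.2 Cost of utility estimators

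**Theorem 6.** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $0<\varepsilon\le1/(2C)$, every utility estimator that returns an $(a,\frac13)$-approximation has cost $\Omega(n^{2-C\varepsilon}/\ln n)$.*

For example, at error $a=c/n$ and $b=\frac13$, every utility estimator costs $\Omega(n^2/\log n)$, while Algorithm 1 costs $O(n\log^4n)$.

## 5 Related Work

Sampling estimators for general games include permutation sampling (Castro, Gómez, and Tejada 2009), stratified sampling (Maleki et al. 2013), group testing (Jia et al. 2019), regression (Musco and Witter 2025), and the recent methods of Li and Yu (2024) and Li, Yu, and Low (2026). All of these are utility estimators, so Theorem 6 applies to them.

Stability was used to allocate samples by Watson et al. (2022, 2023), and earlier by Ghorbani, Kim, and Zou (2020). We take the $1/k$ distribution of coalition sizes from the latter. They state their bound for the distributional Shapley value, and the same argument gives the fixed-dataset bound in our table.

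Other methods replace retraining by derivatives. Influence functions (Koh and Liang 2017) were used as a heuristic for the Shapley value by Jia et al. (2019). Mao and Liu (2026) expand around reference models. Their error depends on higher derivatives and need not vanish as more reference models are used. For random data and smooth utilities, Tamine et al. (2026) identify the leading term of the value, of order $(\log n)/n$. Liu et al. (2026) reach error $O_p(n^{-3/2})$ with few model fits, assuming independent samples, three derivatives of the loss, and a ridge penalty that is fixed across coalitions. Where those assumptions hold, their method can be cheaper than ours. Our guarantees hold for every dataset and every target accuracy, without differentiability.

Several ingredients of our proofs have precedents. Exchanging the roles of training and test points is the mirrored influence hypothesis of Ko et al. (2024). Differences between perturbed and unperturbed optimal values appear in equilibrium propagation (Scellier and Bengio 2017) and bilevel optimization (Kwon et al. 2023), where the perturbation is small and the objective is smooth. Averaging separately over the sets that contain and avoid a point is the sample reuse of Wang and Jia (2023) and Kolpaczki et al. (2024). Witter, Liu, and Musco (2025) apply it to the residual of a fitted surrogate. Lemma 3 adapts standard lower-bound arguments from adaptive sensing (Arias-Castro 2012; Price and Woodruff 2013). The new elements here are the two-sided control in Theorem 2, the resulting cost bounds, and the hard instances.

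## 6 Conclusion

For strongly convex Lipschitz losses and any fixed $\varepsilon$ and $b$, valuing a whole dataset costs only a constant factor more than training on it. The saving comes from the training losses of the fitted models, which utility estimators discard. We have not determined the optimal cost for $\varepsilon<n^{-1/10}$, and we have not evaluated the algorithm experimentally. Our argument relies on the model being a minimizer, so extending it to utilities defined by a fixed number of stochastic gradient steps remains open.

## Appendix

### Proof of Theorem 2

We start with a standard perturbation bound.

**Lemma 1.** *Let $f$ be $\nu$-strongly convex on $\mathcal H$ with minimizer $w$, and let $g$ be $G$-Lipschitz.*

1. *We have $0\le (f+g)(w)-\inf_{\mathcal H}(f+g)\le G^2/(2\nu)$.*
2. *If $g$ is convex and $w'$ minimizes $f+g$, then $\|w-w'\|\le G/\nu$.*

*Proof.* Strong convexity and minimality give $f(x)\ge f(w)+\frac\nu2\|x-w\|^2$ on $\mathcal H$. With $d=\|x-w\|$, it follows that
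$$
(f+g)(w)-(f+g)(x)\le Gd-\tfrac\nu2d^2\le G^2/(2\nu).
$$
This proves part 1. For part 2, add the growth inequality for $f$ about $w$ to the one for $f+g$ about $w'$. The result is $\nu\|w-w'\|^2\le g(w)-g(w')\le G\|w-w'\|$. ∎

Part 2 gives $|v_i(T)|\le c/|T|\le 2c/(|T|+1)$ for nonempty $T$. For the empty set, $d=\|w_\emptyset-w_{\{i\}}\|$ satisfies $\frac\lambda2d^2\le\ell_i(w_\emptyset)-\ell_i(w_{\{i\}})\le Ld$. Hence $d\le 2L/\lambda$ and
$$
|\ell_z(w_\emptyset)-\ell_z(w_{\{i\}})|\le2c. \tag{3}
$$

We now prove the theorem. The function $f_U=\sum_{j\in U}\ell_j$ is $\lambda|U|$-strongly convex. Define
$$
F(U)=\min f_U,\qquad F^\tau(U)=\min(f_U+\tau\ell_z),\qquad u(U)=\frac{F^\tau(U)-F(U)}{\tau}.
$$
Substituting the minimizers gives $u(U)=\ell_z(w_U^\tau)-\sum_{j\in U}M_j(U)$. Therefore
$$
\ell_z(w_U)=u(U)+r(U). \tag{4}
$$
Equivalently, $\tau r(U)=(f_U+\tau\ell_z)(w_U)-F^\tau(U)$. By Lemma 1(1) with $g=\tau\ell_z$, this lies in $[0,\tau^2c/(2|U|)]$, which is the bound on $r$. By Lemma 1(2), $\|w_S-w_S^\tau\|\le\tau L/(\lambda k)$, so $|M_i(S)|\le c/k$.

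Next apply Lemma 1(1) with $g=-\ell_i$, first to $f=f_S$ and then to $f=f_S+\tau\ell_z$. Both are $\lambda k$-strongly convex, so there are $d,d'\in[0,c/(2k)]$ with
$$
F(S)-F(S\setminus i)=\ell_i(w_S)+d,\qquad F^\tau(S)-F^\tau(S\setminus i)=\ell_i(w_S^\tau)+d'.
$$
Subtracting and dividing by $\tau$ gives $u(S\setminus i)-u(S)=M_i(S)+(d-d')/\tau$. Together with (4), this is (2) with $\xi_i(S)=(d-d')/\tau$. ∎

### Proof of Theorem 3

*Bias.* Fix $i$, and condition on $z$ and on $k\ge2$. Both $S_i\setminus i$ and $T_i$ are uniform subsets of $D\setminus i$ of size $k-1$, so $\mathbb E\,r(T_i)=\mathbb E\,r(S_i\setminus i)$. Taking expectations in (2), and then averaging over $z$, gives
$$
\mathbb E[X_i\mid k]=\phi_i^{k-1}-\mathbb E[\xi_i(S_i)\mid k]. \tag{5}
$$
Also $\mathbb E[X_i\mid k=1]=\phi_i^0$. Since $\mathbb EY_i=\frac1n\sum_{k=1}^n\mathbb E[X_i\mid k]$,
$$
|\mathbb EY_i-\varphi_i|\le\frac1n\sum_{k=2}^n\frac{c}{2\tau k}\le\frac a2 .
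$$

*Concentration.* For $k\ge2$, Theorem 2 gives $r(S_i)\in[0,\tau c/(2k)]$, $r(T_i)\in[0,\tau c/k]$ and $|M_i(S_i)|\le c/k$. Thus
$$
Z_i:=\frac{nY_i}{cH_n}=\frac{kX_i}{c}\in\Big[-1-\frac\tau2,\;1+\tau\Big]. \tag{6}
$$
As $\tau\ge2$, inequality (3) shows that (6) also holds for $k=1$. The interval has length at most $\frac52\tau$. By Hoeffding's inequality,
$$
\Pr\Big(|\hat\varphi_i-\mathbb EY_i|\ge\frac a2\Big)\le2\exp\Big(-\frac{2m(\varepsilon/2)^2}{(5\tau/2)^2}\Big)=2\exp\Big(-\frac{2m\varepsilon^4}{25}\Big)\le b .
$$

*Cost.* The two models on a set $U$ cost $2|U|+1$ in total. The sets $S_i$ therefore cost at most $\lceil n/k\rceil(2k+1)\le6n$, and this bound also covers a round with $k=1$. The sets $T_i$ cost at most
$$
\Big\lceil \frac{n}{n-k+1}\Big\rceil(2k-1)\le\frac{4nk}{n-k+1}.
$$
The expectation of the right side is $\frac{4n}{H_n}\sum_{k=1}^n\frac1{n-k+1}=4n$. A round thus has expected cost at most $10n$. ∎

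### Proof of Theorem 4

Take $\tau=2(n/H_n)^{1/4}\ge2$, and insert the following after step 5. In each arc $S$ of the $k$-cover, choose $j\in S$ uniformly. If $j$ is assigned to this arc, train $w_{S\setminus j}$ and $w^\tau_{S\setminus j}$, compute $\xi_j(S)$ from (2), and add $k\,\xi_j(S)$ to $X_j$. This adds at most $4n$ to the cost of a round.

Given the covers, each point receives its correction with probability $1/k$. By (5), we now have $\mathbb EY_i=\varphi_i$. A correction changes $Z_i$ by at most $k/(2\tau)$. Using (6) and $\mathbb Ek=n/H_n$,
$$
\mathbb EZ_i^2\le2(1+\tau)^2+2\,\mathbb E\Big[\frac1k\cdot\frac{k^2}{4\tau^2}\Big]
=2(1+\tau)^2+\frac{n}{2\tau^2H_n}\le19\sqrt{n/H_n}.
$$
By Chebyshev's inequality, the average of $\lceil76\,\varepsilon^{-2}\sqrt{n/H_n}\rceil$ rounds errs by $a$ or more with probability at most $\frac14$. Return the median of $M$ independent such averages, where $M$ is the least odd integer above $8\ln(1/b)$. By Hoeffding's inequality, the median fails with probability at most $e^{-M/8}\le b$. ∎

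### Proof of Corollary 3.1

Suppose that every trained model is within distance $\zeta$ of the exact one. Since $\tau\ge2$, each $M_j$ changes by at most $L\zeta$, and each $r(U)$ by at most $(|U|+2)L\zeta$. So $X_i$ changes by at most $6kL\zeta$, and $Z_i$ by at most $6n^2\lambda\zeta/L$. With $\zeta=\varepsilon L/(12\lambda n^2)$, the output changes by at most $a/2$. We then apply Theorem 3 with $\varepsilon/2$.

After its weights are normalized, each training objective is $\lambda$-strongly convex, $\beta$-smooth and $L$-Lipschitz. As in (3), any starting point is within $2L/\lambda$ of its minimizer. Projected gradient descent with step $1/\beta$ multiplies the squared distance to the minimizer by at most $e^{-t\lambda/\beta}$ in $t$ steps (Bubeck 2015, Theorem 3.10). Hence $O(\frac\beta\lambda\ln\frac n\varepsilon)$ steps suffice. Each step uses one projection and one gradient per point of nonzero weight. ∎

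### Proof of Theorem 5

We first give three tools, which are also used for Theorem 6. The first builds a learning problem with a prescribed utility.

**Lemma 2.** *Let $P$ be a $C^\infty$ function on a Euclidean space with a distinguished coordinate $q_0$. Suppose that $\|\nabla^2P\|\le\frac12$ everywhere, $\nabla P(0)=0$, and $P=0$ on $\{q_0=0\}$. Let $R$ be the convex conjugate of $\Psi(q)=\frac12\|q\|^2+P(q)$. For data vectors with $\|z\|\le2$, set*
$$
\ell(w,z)=R(w)-\langle z,w\rangle,\qquad\mathcal H=\{\|w\|\le4\},\qquad w_\emptyset=0 .
$$

1. *The losses are $C^\infty$, $10$-Lipschitz, $\frac23$-strongly convex and $2$-smooth. In particular $c=150$.*
2. *A training query whose data have weighted mean $q$ returns $w=\nabla\Psi(q)$. The values of $P$ near $q$ determine $R$ near $w$.*
3. *Suppose that $D_e=\{e_0\}$ and that the training vectors are orthogonal to $e_0$. Let $q_S$ be their mean over $S$, with $q_\emptyset=0$. Then $v(S)=\partial_0P(q_S)-\frac12\|q_S\|^2$.*

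*Proof.* We have $\frac12I\preceq\nabla^2\Psi\preceq\frac32I$. So $\nabla\Psi$ is a diffeomorphism that fixes $0$, its inverse is $\nabla R$, and $\frac23I\preceq\nabla^2R\preceq2I$. On $\mathcal H$ this gives $\|\nabla R(w)-z\|\le8+2$, which proves part 1.

A query minimizes $R(w)-\langle q,w\rangle$. The unconstrained minimizer $\nabla\Psi(q)$ has norm at most $3$, so it lies in $\mathcal H$. The identity $R(\nabla\Psi(q))=\langle q,\nabla\Psi(q)\rangle-\Psi(q)$ completes part 2.

If $q_0=0$, then $w=q+\partial_0P(q)e_0$, and the same identity gives $R(w)=\frac12\|q\|^2$. Part 3 follows from $v(S)=\langle e_0,w\rangle-R(w)$. ∎

Rescaling $w$ and $\ell$ produces any other pair $(L,\lambda)$, and multiplies $v$ and $c$ by the same factor. So it suffices to prove the lower bounds for these constants, where $a=150\,\varepsilon H_n/n$.

The second tool bounds how quickly one shifted coordinate of a Gaussian vector can be found.

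**Lemma 3.** *Let $\mathcal K$ be a finite set. Under $\mathbb P_0$, let $h_K\sim N(0,\sigma_K^2I_n)$ be independent for $K\in\mathcal K$. Under $\mathbb P_i$, shift every $h_K$ by $\mu e_i$. A randomized procedure makes adaptive measurements $(K,x,J)$, each of which returns $\langle h_K,x\rangle$ and the coordinates $(h_{K,j})_{j\in J}$. Suppose that on every run, summing over the measurements,*
$$
\sum\sigma_K^{-2}\le\Gamma\qquad\text{and}\qquad\sum|J|\le n/10 .
$$
*Let $b\le10^{-3}$. Let $E_1,\dots,E_n$ be events determined by the run, with $\mathbb P_0(E_i)\ge0.7$ and $\mathbb P_i(E_i)\le2b$ for all $i$. Then $\Gamma\ge n\ln(1/b)/(6\mu^2)$.*

*Proof.* Split each measurement into scalar ones. Orthonormalize these as they arrive, separately for each $K$, and discard any that lie in the span of earlier ones. This gives an equivalent sequence of at most $n|\mathcal K|$ measurements $y_s=\langle h_{K_s},x_s\rangle$ with $\|x_s\|=1$.

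Put $\alpha_{s,i}=\mu x_{s,i}/\sigma_{K_s}$. Given the random coins and the past, $y_s/\sigma_{K_s}$ is $N(0,1)$ under $\mathbb P_0$ and $N(\alpha_{s,i},1)$ under $\mathbb P_i$. The likelihood ratio of the run is therefore
$$
\Lambda_i=e^{W_i-V_i/2},\qquad W_i=\sum_s\alpha_{s,i}\,\frac{y_s}{\sigma_{K_s}},\qquad V_i=\sum_s\alpha_{s,i}^2 .
$$
Successive conditioning gives $\mathbb E_0e^{-W_i-V_i/2}=1$. Hence $\mathbb E_0[\Lambda_i^{-1}\mathbf 1_{V_i\le t}]\le e^t$ for every $t>0$. By Cauchy–Schwarz,
$$
\mathbb P_0(E_i\cap\{V_i\le t\})\le\sqrt{\mathbb E_0[\Lambda_i\mathbf 1_{E_i}]\;\mathbb E_0[\Lambda_i^{-1}\mathbf 1_{V_i\le t}]}\le\sqrt{2be^t}. \tag{7}
$$

Now fix a run. Suppose it makes $N_K$ of the original measurements on $h_K$, and let $J_K$ be the union of their sets $J$. Let $\Pi_K$ be the orthogonal projection onto the span of all vectors measured against $h_K$. Then $V_i=\mu^2\sum_K\sigma_K^{-2}\|\Pi_Ke_i\|^2$.

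The rank of $\Pi_K$ is at most $|J_K|+N_K$, and $\Pi_Ke_j=e_j$ for $j\in J_K$. Taking the trace gives $\sum_{i\notin J_K}\|\Pi_Ke_i\|^2\le N_K$. So the $V_i$ with $i\notin\bigcup_KJ_K$ sum to at most $\mu^2\Gamma$, and at most $n/10+\mu^2\Gamma/t$ indices have $V_i>t$. Averaging (7) over $i$ yields
$$
0.7\le0.1+\frac{\mu^2\Gamma}{nt}+\sqrt{2be^t}.
$$
Take $t=\frac12\ln(1/b)$. The last term is then below $0.26$, so $\mu^2\Gamma\ge nt/3$. ∎

The third tool is a moment bound. Write $h(T)=\sum_{j\in T}h_j$. Let $T$ be a uniform subset of $D\setminus i$ of a fixed size, and put $p=|T|/(n-1)$. Two given points both lie in $T$ with some probability $p'\le p^2$. With all sums over $j\ne i$,
$$
\mathbb E\,h(T)^2=(p-p')\sum h_j^2+p'\Big(\sum h_j\Big)^2\le p\sum h_j^2+p^2\Big(\sum h_j\Big)^2. \tag{8}
$$

We now prove the theorem. Taking coordinatewise medians of a constant number of runs, we may assume $b\le10^{-3}$. All implied constants below are absolute.

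**The instances.** Fix $C^\infty$ functions $\chi,\theta,\kappa,\omega:\mathbb R\to[0,1]$ as follows.

- $\chi=0$ on $(-\infty,\frac14]$, and $\chi=1$ on $[\frac12,\infty)$.
- $\theta=1$ on $[\frac14,\frac12]$, and $\theta=0$ outside $(0,1)$.
- $\kappa=1$ on $(-\infty,\frac12]$, and $\kappa=0$ on $[1,\infty)$.
- $\omega=1$ on $[\frac32,3]$, its support is a compact subset of $(1,4)$, and its total variation is $2$.

Let $\mathcal K$ be the set of powers of $4$ in $[n^{3/4},n^{4/5}]$. Then $|\mathcal K|\ge H_n/30$ for large $n$. Put $\tau=\varepsilon_0/\varepsilon$ and $\mu=\tau^{-2}$, where $\varepsilon_0\le1$ is chosen below. Thus $1\le\tau\le n^{1/10}$.

We work in $\mathbb R^{n+1}$, with test point $e_0$ and training points $e_1,\dots,e_n$. Let $N(y)=\sum_{j=1}^n\theta(y_j)^2$. Given vectors $h_K\in\mathbb R^n$ with $\|h_K\|_\infty\le2\mu$, define
$$
\Phi_K(y)=\tau^2\,\tanh\Big(\frac{y_0}{\tau}\Big)\;\omega\Big(\frac{\|y\|^2}{K}\Big)\;\kappa\Big(\frac{N(y)}{\tau^2}\Big)\;\tanh\Big(\sum_{j=1}^nh_{K,j}\,\chi(y_j)\Big),
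$$
$$
P(q)=\eta\sum_{K\in\mathcal K}K^{-2}\Phi_K(Kq).
$$

We check the hypotheses of Lemma 2. On the support of $\Phi_K$ we have $\|y\|^2\le4K$ and $N(y)\le\tau^2$. There, each of the four inner arguments has gradient of norm $O(1/\tau)$ and Hessian of norm $O(1/\tau^2)$:

- For the first this is immediate. For the second it follows from $K\ge\tau^2$.
- For the third, $\|\nabla N\|^2=O(N)$, and $\nabla^2N$ is diagonal with bounded entries.
- For the fourth, at most $N(y)\le\tau^2$ of the coordinates $y_1,\dots,y_n$ lie in $[\frac14,\frac12]$. So the gradient has norm $O(\mu\tau)$, and the Hessian is diagonal with entries $O(\mu)$.

The outer functions and their first two derivatives are bounded, so the chain and product rules give $\|\nabla^2\Phi_K\|=O(1)$. The terms of $P$ are supported in the disjoint shells $1<K\|q\|^2<4$. A small absolute constant $\eta\in(0,1]$ therefore gives $\|\nabla^2P\|\le\frac12$. Finally, $P$ vanishes near $0$ and on $\{q_0=0\}$.

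**Their Shapley values.** Let $|S|=s\geq 1$. If $\omega(K/s)\ne0$, then $y=Kq_S$ has entries $K/s>1$ on $S$ and $0$ elsewhere. In that case $N(y)=0$, and $\chi(y_j)$ is the indicator of $j\in S$. Lemma 2(3) gives
$$
v(S)=-\frac1{2s}+\eta\tau\sum_{K\in\mathcal K}\frac{\omega(K/s)}{K}\tanh h_K(S),\qquad v(\emptyset)=0 .
$$
Let $T_s$ be a uniform subset of $D\setminus i$ of size $s-1$, and define
$$
Q_K=\frac1K\sum_{s=1}^n\omega(K/s)\;\mathbb E\big[\tanh(h_K(T_s)+h_{K,i})-\tanh h_K(T_s)\big].
$$
Sum the expected marginal contributions of $i$ over all layers. The terms $-1/(2s)$ telescope, and the changes of $\omega(K/s)$ between consecutive layers total at most $2$ in absolute value. Hence
$$
\Big|\,n\varphi_i+\frac1{2n}-\eta\tau\sum_KQ_K\Big|\le\eta\tau\sum_K\frac2K. \tag{9}
$$

Draw the $h_K$ as in Lemma 3, with $\sigma_K^2=1/K$, and let $g_K$ be $h_K$ minus its mean. Put $\delta=\operatorname{sech}^2(6)/64$. Let $\mathcal G$ be the event that, for every $K$,
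$$
\|g_K\|_\infty\le\delta\mu,\qquad\|g_K\|^2\le\frac{2n}K,\qquad\Big|\sum_jg_{K,j}\Big|\le\frac nK .
$$
For a given $K$, Gaussian and chi-squared tail bounds show that these conditions fail with probability at most
$$
2ne^{-\delta^2\mu^2K/2}+e^{-n/8}+2e^{-n/(2K)}.
$$
Here $\mu^2K\ge n^{7/20}$ and $n/K\ge n^{1/5}$. So $\mathcal G$ fails with probability at most $b$ when $n$ is large. On $\mathcal G$ we have $\|h_K\|_\infty\le2\mu$, so the instance is valid.

Under $\mathbb P_0$, the event $\mathcal G$ implies $Q_K\le\delta\mu$. This is because $\tanh$ is $1$-Lipschitz and at most $K$ layers contribute.

Under $\mathbb P_i$, it implies $\mu/2\le h_{K,i}\le2$, so every increment in $Q_K$ is nonnegative. For $s\le K$, apply (8) with $p\le K/n$ to get $\mathbb E\,h_K(T_s)^2\le2+4$. Thus $|h_K(T_s)|\le4$ with probability at least $\frac12$, and in that case the increment is at least $\frac\mu2\operatorname{sech}^2(6)$. At least $K/4$ layers have $\omega(K/s)=1$. Therefore
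$$
Q_K\ge\frac{\mu\operatorname{sech}^2(6)}{16}=4\delta\mu .
$$

For large $n$ we have $2/K\le\delta\mu/2$. Put $\Delta=\eta\tau\delta\mu|\mathcal K|/n$ and $\varphi^*=-\frac1{2n^2}+\frac52\Delta$. By (9), on $\mathcal G$,
$$
\varphi_i\le\varphi^*-\Delta\ \text{ under }\mathbb P_0,\qquad\varphi_i\ge\varphi^*+\Delta\ \text{ under }\mathbb P_i. \tag{10}
$$
Since $\tau\mu=\varepsilon/\varepsilon_0$, the choice $\varepsilon_0=\eta\delta/4500$ gives $\Delta\ge a$.

**What a query reveals.** The weighted mean $q$ of a nonzero query is its normalized weight vector. Call the query *active at $K$* if $1<K\|q\|^2<4$ and $N(Kq)\le\tau^2$. This can hold for at most one $K$. If it holds for none, or if the query is zero, then $P$ vanishes near $q$ and the answer is known in advance.

For a query active at $K$, let
$$
x_j=\chi(Kq_j),\qquad J=\{j\in D:\tfrac14\le Kq_j\le\tfrac12\}.
$$
Then $|J|\le\tau^2$. For $j\notin J$, the function $\chi$ is constant near $Kq_j$. So the single measurement $(K,x,J)$ determines $P$ near $q$, and by Lemma 2(2) it determines the whole answer. Moreover, $\|q\|_1=1$ and $\|q\|^2<4/K$. By Cauchy–Schwarz, the query costs more than $K/4$.

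**The reduction.** Suppose that an estimator has expected cost at most $B$ on every instance, where $B<n\tau^4\ln(1/b)/96$. Simulate it by these measurements. Abort if the next query would raise the cost above $4B$, or if an answer cannot be formed, which can happen only outside $\mathcal G$. On every run, $\sum\sigma_K^{-2}=\sum K\le16B$. Also, for large $n$,
$$
\sum|J|\le\frac{16B\,\tau^2}{n^{3/4}}\le n^{1/4}\tau^6\ln\frac1b\le n^{19/20}\le\frac n{10}.
$$

Let $E_i$ be the event that the simulation finishes with $\hat\varphi_i<\varphi^*$. On a valid instance, Markov's inequality bounds the probability of aborting by $\frac14$. By (10),
$$
\mathbb P_0(E_i)\ge\tfrac34-2b\ge0.7,\qquad \mathbb P_i(E_i)\le2b .
$$
Lemma 3 now gives $16B\ge n\tau^4\ln(1/b)/6$, a contradiction. The cost is therefore at least $\varepsilon_0^4\,n\,\varepsilon^{-4}\ln(1/b)/96$. ∎

### Proof of Theorem 6

As before, we may assume $b=10^{-3}$.

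**The instances.** Add a coordinate $q_*$ to $\mathbb R^{n+1}$. The test point is $e_0$. The training points are $e_j+h_je_*$, where $|h_j|\le\rho\le1$. For an integer $1\le K\le n$, let
$$
P(q)=\eta\,q_0q_*\,\kappa(K\|q\|^2)+\frac12\,q_0q_*^2\,\kappa\Big(\frac{q_0^2+q_*^2}{2\rho^2}\Big).
$$
The first term is supported on $\|q\|\le K^{-1/2}$, so its Hessian has norm $O(\eta)$. The second is supported on $q_0^2+q_*^2\le2\rho^2$, so its Hessian has norm $O(\rho)$. Fix absolute constants $\eta,\rho>0$ small enough for Lemma 2 to apply.

Let $|S|=s\geq 1$ and $\bar h_S=h(S)/s$. Then $\|q_S\|^2=1/s+\bar h_S^2$. The second term of $P$ contributes exactly $\frac12\bar h_S^2$ to $\partial_0P(q_S)$. Lemma 2(3) therefore gives
$$
v(S)=-\frac1{2s}+\eta f(\bar h_S,1/s),\qquad f(x,y)=x\,\kappa(Kx^2+Ky).
$$
A query with $s\le K$ reveals nothing about $h$. Any other query is determined by the single measurement $h(S)$.

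**Their Shapley values.** Suppose that $|h(D)|\le2\sqrt n$. For $s>K$, let $T$ be a uniform subset of $D\setminus i$ of size $s-1$, and put
$$
d_s=f\big(\bar h_{T\cup i},\tfrac1s\big)-f\big(\bar h_T,\tfrac1{s-1}\big).
$$
For $y\ge0$ we have $|\partial_xf|=O(1)$ and $|\partial_yf|=O(K)$. Since $\bar h_{T\cup i}-\bar h_T=(h_i-\bar h_T)/s$, it always holds that $|d_s|=O(1/s)$.

If $s>8K$ and $K\bar h_T^2\le\frac18$, both cutoffs equal $1$, and $d_s=(h_i-\bar h_T)/s$. By (8), $\mathbb E\bar h_T^2=O(1/s)$. So the condition on $\bar h_T$ fails with probability $O(K/s)$, and $\mathbb E|\bar h_T|=O(s^{-1/2})$. Hence
$$
\mathbb E\,d_s=\frac{h_i}s+O\Big(\frac K{s^2}+\frac1{s^{3/2}}\Big).
$$
This also holds for $K<s\le8K$, because there $1/s=O(K/s^2)$. Summing over $s>K$ gives, for an absolute constant $C_0$,
$$
\Big|\,n\varphi_i+\frac1{2n}-\eta\,h_i\ln\frac nK\Big|\le C_0. \tag{11}
$$

**The reduction.** Draw a single vector $h$ as in Lemma 3, with $\mu=\rho/2$ and $\sigma=\mu/(8\sqrt{\ln n})$. Let $g$ be $h$ minus its mean. With probability at least $1-2/n-\sigma^2$, we have $\|g\|_\infty\le\mu/4$ and $|g(D)|\le\sqrt n$. This probability exceeds $1-b$ for large $n$. On this event the instance is valid and (11) holds. Moreover, $h_i\le\mu/4$ under $\mathbb P_0$, and $h_i\ge3\mu/4$ under $\mathbb P_i$.

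Take $K=\lfloor e^{-C}n^{1-C\varepsilon}\rfloor$, which is at least $1$ for large $n$ because $C\varepsilon\le\frac12$. Then $\ln(n/K)\ge C(1+\varepsilon\ln n)$. For a large enough absolute constant $C$,
$$
\frac{\eta\mu}4\ln\frac nK-C_0\ge150\,\varepsilon H_n=na .
$$
Define $\varphi^*$ by $n\varphi^*=-\frac1{2n}+\frac{\eta\mu}2\ln\frac nK$. On the event above, (11) gives $\varphi_i\le\varphi^*-a$ under $\mathbb P_0$, and $\varphi_i\ge\varphi^*+a$ under $\mathbb P_i$.

Given an estimator of expected cost at most $B$, truncate it at cost $4B$ and define $E_i$ as in the proof of Theorem 5. Again $\mathbb P_0(E_i)\ge0.7$ and $\mathbb P_i(E_i)\le2b$. The simulation makes at most $4B/K$ measurements, all with $J=\emptyset$. Lemma 3 gives $4B/(K\sigma^2)\ge n/\mu^2$, and so
$$
B\ge\frac{nK}{256\ln n}=\Omega\Big(\frac{n^{2-C\varepsilon}}{\ln n}\Big).\qquad ∎
$$
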